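# A Minimax-Optimal Framework for Two-Sample Mendelian Randomization under Population Heterogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two-sample Mendelian randomization often combines cohorts whose genetic effects differ. Tang, He and Yang (2026) address this with the MR-Wald estimator, which is consistent and asymptotically normal when the SNP–exposure effects in the two cohorts are strong enough and well aligned. We work in their setting of valid instruments and unknown error correlations, and introduce a closed-form estimator that also uses a quadratic equation implied by the reported standard errors. Its asymptotic variance never exceeds that of MR-Wald and can be of smaller order. When the product of the average instrument strengths for the exposure and the outcome exceeds one, it needs no relationship between the cohorts at all. We prove that this threshold is sharp. For every nonzero causal effect, we also prove that the estimator attains the exact local minimax variance in the normal model, with weak or strong instruments.

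## 1 Introduction

Mendelian randomization (MR) uses single-nucleotide polymorphisms (SNPs) as instrumental variables to estimate the causal effect $\beta$ of an exposure on an outcome. In the two-sample design, one genome-wide association study (GWAS) supplies SNP–exposure estimates $\widehat\gamma_j^{\rm Tr}$, and another supplies SNP–outcome estimates $\widehat\Gamma_j^{\rm Ou}$. Standard methods require the SNP–exposure effects to agree in the two populations, and are generally biased otherwise.

Tang, He and Yang (2026), henceforth THY, remove this requirement by adding the SNP–exposure estimates $\widehat\gamma_j^{\rm Ou}$ from the outcome cohort. These have an unknown correlation with $\widehat\Gamma_j^{\rm Ou}$, so their MR-Wald estimator uses $\widehat\gamma_j^{\rm Tr}$ as an instrument for $\widehat\gamma_j^{\rm Ou}$. Their Theorem 1 gives consistency, asymptotic normality, and a sufficient condition for improving on the debiased inverse-variance weighted (dIVW) estimator of Ye, Shao and Kang (2021).

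However, MR-Wald uses only the part of the outcome-cohort signal that the treatment GWAS can predict. A small or poorly matched treatment GWAS can therefore waste most of a large outcome study.

We propose the MR-Wald-Q estimator, which recovers the remaining information. The contributions are threefold.

1. It is consistent and asymptotically normal under a much weaker identification condition, and it has an explicit, consistent variance estimator. It is at least as efficient as MR-Wald and can converge at a faster rate (Theorem 1).
2. Its identification condition is necessary for any estimator, apart from one boundary case (Theorem 2).
3. Its variance equals the local minimax bound, including the constant (Theorem 3).

### 1.1 Prior works and our contribution

Besides THY, the closest work is Wang, Zhang and Lin (2024). They use a supplemental exposure GWAS in a ratio of the MR-Wald form and note that selection on that GWAS does not bias it. They then average it with a second estimator to minimize the variance, an idea that we borrow. Their second estimator, like those of Yang, Lorincz-Comi and Zhu (2023) and Liu et al. (2026), is debiased with an estimate of the error covariance matrix. Here the covariances are unknown and may differ at every SNP. Wang et al. (2026) transfer instruments between populations, but need individual-level target data.

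The square-root estimator in Section 3 is classical in errors-in-variables regression with known error variances; see Madansky (1959). Our lower bounds use rotation invariance and Gaussian random effects, which are familiar devices for many instruments (Moreira, 2009; Kolesár, 2018; Mikusheva and Sun, 2022). What we add is the identification threshold, the efficiency bound, and one procedure that attains both.

### 1.2 Organization

Section 2 gives the model, and Section 3 the estimator and main results. Section 4 considers pleiotropy, Section 5 evaluates the efficiency gain, and Section 6 discusses limitations. All proofs are in the supporting materials.

## 2 Preliminary

### 2.1 Notation

Limits are taken as the number of SNPs $p$ tends to infinity, and parameters may depend on $p$. We write $\|\cdot\|$ for the Euclidean norm, $x_+=\max(x,0)$, and $c,C$ for positive constants. The symbols $\lesssim$ and $\asymp$ denote one-sided and two-sided bounds up to constants. "W.h.p." means with probability tending to one.

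### 2.2 Heterogeneity model

Let $(Z_j,X_j,Y_j)$ be $(\widehat\gamma_j^{\rm Tr},\widehat\gamma_j^{\rm Ou},\widehat\Gamma_j^{\rm Ou})$ divided by the standard error of $\widehat\gamma_j^{\rm Ou}$.

- **A1 (Valid instruments).** $X_j=\theta_j+\xi_j$ and $Y_j=\beta\theta_j+\eta_j$, where $\theta\in\mathbb R^p$ is unknown and nonrandom.
- **A2 (Summary statistics).** The errors have mean zero, $\operatorname{Var}\xi_j=1$, and $\operatorname{Var}\eta_j=k_j$ is known. The covariances $r_j=\operatorname{Cov}(\xi_j,\eta_j)$ are unknown.
- **A3 (Dependency).** The pairs $(\xi_j,\eta_j)$ are mutually independent and independent of the treatment GWAS.

Put $S=\|\theta\|^2$, $U_j=Y_j-\beta X_j$, $\sigma_j^2=\operatorname{Var}U_j$ and $K=\sum_j\sqrt{k_j}$.

### 2.3 The MR-Wald estimator

THY assume that $k_j\equiv k$ and that $Z_j=a_j+e_j$ with independent centered $e_j$. They require $e_j$ and $U_j$ to have bounded fourth moments and variances $v_j,\sigma_j^2\asymp1$. With $A=\|a\|^2$ and $\varrho=a^\top\theta/\sqrt{AS}$, their strength conditions are
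$$
A/\sqrt p\to\infty,\qquad S/\sqrt p\to\infty,\qquad|\varrho|\ge c,\qquad\max_ja_j^2/A\to0.\tag{1}
$$
We call all of these the *THY conditions*.

We have stated (1) in the form their proof uses. Their printed coherence condition has $\sum_j|a_j\theta_j|$ in place of $a^\top\theta$, which would allow the estimator's denominator to have mean zero. The last condition appears only in their Lindeberg bound.

The MR-Wald estimator is $Z^\top Y/Z^\top X$. Its asymptotic variance, and that of dIVW under homogeneity ($a=\theta$), are
$$
V_{\rm W}=\frac{\sum_j(a_j^2+v_j)\sigma_j^2}{(a^\top\theta)^2},\qquad
V_{\rm dIVW}=\frac{\sum_j\{k(\theta_j^2+v_j)+\beta^2v_j(\theta_j^2+2v_j)\}}{S^2}.
$$
THY show that $V_{\rm W}\le V_{\rm dIVW}$ when $a=\theta$ and all $\sigma_j^2\le k$.

## 3 Efficient Mendelian randomization with heterogeneous data

Define $Q_j(b)=Y_j^2-k_j-b^2(X_j^2-1)$. Then
$$
Q_j(\beta)=2\beta\theta_jU_j+R_j,\qquad R_j=\eta_j^2-k_j-\beta^2(\xi_j^2-1).\tag{2}
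$$
This has mean zero whatever $r_j$ is, so the outcome cohort alone is informative about $|\beta|$. Moreover, $\mathbb E(X^\top Y)=\beta S+\sum_jr_j$ and $|\sum_jr_j|\le K$. The same cohort therefore determines the sign once $|\beta|S>K$.

**Step 1 (Linear estimator).** Let $P$ be an orthogonal projection on $\mathbb R^p$, of bounded rank, computed from the treatment GWAS. Set
$$
\widehat\Lambda=\|PX\|^2,\qquad\widehat\beta_1=X^\top PY/\widehat\Lambda.
$$
The *default* $P=ZZ^\top/\|Z\|^2$ gives MR-Wald. Other choices accommodate screening, nonlinear transformations of $Z$, or several treatment cohorts.

**Step 2 (Quadratic estimator).** Let $\widehat S_X=\sum_j(X_j^2-1)$, $\widehat S_Y=\sum_j(Y_j^2-k_j)$ and $\varphi(x)=x_+^2/(x_++p)$. Set
$$
\widehat M=\varphi\{\min(\widehat S_X,\widehat S_Y)\},\qquad\widehat\beta_2=\widehat s\,(\widehat S_Y/\widehat S_X)^{1/2}.
$$
Here $\widehat s=\operatorname{sign}(X^\top Y)$ if $(\widehat S_X\widehat S_Y)^{1/2}>K+p^{3/4}$, and $\widehat s=\operatorname{sign}(\widehat\beta_1)$ otherwise.

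**Step 3 (Covariance).** Let $\widetilde\beta=\widehat\beta_1$ if $\widehat\Lambda\ge\widehat M$, and $\widetilde\beta=\widehat\beta_2$ otherwise. For $i,l\in\{1,2\}$, set
$$
\widehat\psi_{1j}=\frac{(PX)_j(Y_j-\widetilde\beta X_j)}{\widehat\Lambda},\qquad
\widehat\psi_{2j}=\frac{Q_j(\widetilde\beta)}{2\widetilde\beta\widehat S_X},\qquad
\widehat V_{il}=\sum_j\widehat\psi_{ij}\widehat\psi_{lj}.
$$

**Step 4 (Combination).** For a $2\times2$ covariance matrix $V$, let
$$
f_V(w)=w^2V_{11}+2w(1-w)V_{12}+(1-w)^2V_{22}.
$$
Let $w(V)$ minimize this over $[0,1]$ after $V_{12}$ is replaced by $(V_{12})_+$. Explicitly, $w(V)$ is $\{V_{22}-(V_{12})_+\}/\{V_{11}+V_{22}-2(V_{12})_+\}$ truncated to $[0,1]$, and is $1$ if the denominator vanishes.

Take $\widehat w=1$ if $\widehat M^2\le\widehat\Lambda$. Failing that, take $\widehat w=0$ if $\widehat\Lambda^2\le\widehat M$, and $\widehat w=w(\widehat V)$ otherwise. The **MR-Wald-Q estimator** and its variance estimator are
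$$
\widehat\beta=\widehat w\widehat\beta_1+(1-\widehat w)\widehat\beta_2,\qquad\widehat V_*=f_{\widehat V}(\widehat w).
$$
Undefined quantities in these steps are set to zero.

### 3.1 Theoretical guarantees

The population counterparts of the quantities above are
$$
\Lambda=\|P\theta\|^2,\qquad M=\varphi\{\min(1,\beta^2)S\},\qquad
\psi_{1j}=\frac{(P\theta)_jU_j}{\Lambda},\qquad\psi_{2j}=\frac{Q_j(\beta)}{2\beta S}.
$$
Let $V_{il}=\sum_j\mathbb E(\psi_{ij}\psi_{lj}\mid P)$ and $V_*=f_V\{w(V)\}$. If $\beta=0$, set $V_*=V_{11}$. If $\Lambda=0$, set $V_{11}=\infty$ and $V_*=V_{22}$.

**Assumption 1** (Assumptions for the MR-Wald-Q estimator).

- **B1 (Moments).** $c\le k_j\le C$, and $\mathbb E|\xi_j|^{4+\delta}+\mathbb E|\eta_j|^{4+\delta}\le C$ for some fixed $\delta\in(0,4]$. Either $\beta=0$ for all $p$, or $c\le|\beta|\le C$.
- **B2 (Identification).** Either (i) $\Lambda\to\infty$ in probability, or (ii) $\liminf|\beta|S/K>1$.
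- **B3 (Regularity).** The covariance matrix of $(U_j,R_j)$ has eigenvalues at least $c$, and
$$
\max_jP_{jj}+\frac{\max_j\theta_j^2}{S}+\frac{\sum_jP_{jj}\theta_j^2}{\Lambda+M}\xrightarrow{p}0.
$$

Condition B2 replaces the three strength and coherence requirements in (1), and its second alternative does not involve the treatment GWAS. That GWAS may be biased, and its entries may be dependent.

We ask for more than THY in three respects: $4+\delta$ moments of the outcome-cohort errors, nondegeneracy of $(U_j,R_j)$, and $\max_j\theta_j^2/S\to0$. The first two hold for normal summary statistics with correlations bounded away from $\pm1$. The third follows from (1) when $|\theta_j|\asymp|a_j|$. The other requirements on $P$ follow from the THY conditions.

**Proposition 1.** *Under A1–A3 and the THY conditions, the default $P$ satisfies $\Lambda\asymp AS/(A+p)\to\infty$ w.h.p. Moreover, $\max_jP_{jj}=o_p(1)$, $\sum_jP_{jj}\theta_j^2=o_p(\Lambda)$, and $V_{11}/V_{\rm W}\xrightarrow{p}1$.*

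**Theorem 1** (Properties of the MR-Wald-Q Estimator). *Suppose A1–A3, B1 and B2 hold.*

a. **Consistency:** $\widehat\beta-\beta\xrightarrow{p}0$.

b. **Asymptotic normality:** *Under B3,*
$$
V_*^{-1/2}(\widehat\beta-\beta)\xrightarrow{d}\mathcal N(0,1),\qquad\widehat V_*/V_*\xrightarrow{p}1.
$$

c. **Efficiency:** *Under B3, $V_*\le V_{11}$ and $V_*\asymp(\Lambda+M)^{-1}$. Under the THY conditions with the default $P$, it follows that $V_*\le\{1+o_p(1)\}V_{\rm W}$. If also $a=\theta$ and all $\sigma_j^2\le k+\beta^2v_j$, then $V_*\le\{1+o_p(1)\}V_{\rm dIVW}$.*

*If $\beta\ne0$ and the errors are normal with $k_j\equiv k$ and $r_j\equiv r$, then $V_*=1/\mathcal I(S,\Lambda)$, where*
$$
\mathcal I(S,\Lambda)=\frac{\Lambda}{\sigma^2}+\frac{(S-\Lambda)^2}{\sigma^2(S-\Lambda)+p\nu},\qquad
\sigma^2=k-2\beta r+\beta^2,\quad\nu=\frac{k^2+\beta^4}{2\beta^2}-r^2.\tag{3}
$$

**Remark 1.** The first term of (3) is the precision of MR-Wald, and the second is the gain. The gain can be unbounded even under the THY conditions. If $\beta\ne0$, $S\asymp p$ and $A=p^{0.6}$, the rate improves from $p^{-0.3}$ to $p^{-1/2}$.

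Also, $1/\mathcal I\le\sigma^2/S+p\nu/S^2$ for every $\Lambda$. When $S/p\to\infty$, the variance is thus equivalent to $\sigma^2/S$, that of an oracle using $\theta$ itself as the instrument. Heterogeneity then costs nothing to first order.

### 3.2 Optimality

The lower bounds hold already in the normal submodel, where independently across $j$ and across cohorts,
$$
Z_j\sim\mathcal N(a_j,v),\qquad(\xi_j,\eta_j)\sim\mathcal N(0,\Sigma_r),\qquad
\Sigma_r=\begin{pmatrix}1&r\\r&k\end{pmatrix},\quad|r|<\sqrt k.
$$
The constants $k,v>0$ are known, and $P$ is the default. Take any sequence of *profiles* $(A,S,\varrho)$ with $A,S>0$ and $|\varrho|\le1$. Define
$$
L=\frac{\varrho^2AS}{A+pv},\qquad\kappa_X=\frac Sp,\qquad\kappa_Y=\frac{\beta^2S}{pk}.
$$
The last two are the average instrument strengths for the exposure and the outcome, both in the outcome cohort. Condition B2(ii) reads $\liminf\kappa_X\kappa_Y>1$.

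**Theorem 2** (Sharp Identification Threshold). *Fix $b>0$. Let $\mathcal G_p$ contain all normal models with the given profile and $\beta=\pm b$.*

a. *If $L\to\infty$ or $\liminf\kappa_X\kappa_Y>1$, then $\widehat\beta$ is consistent uniformly over $\mathcal G_p$.*

b. *If $L=O(1)$ and $\limsup\kappa_X\kappa_Y<1$, then*
$$
\liminf_p\ \inf_{\check\beta}\ \sup_{\mathcal G_p}\mathbb P(|\check\beta-\beta|\ge b)>0.
$$
*The infimum is over all estimators, including those that know $b$ and the profile.*

For the variance bound, fix $\beta\ne0$ and $|r|<\sqrt k$. Let $\mathcal H_p(\epsilon)$ contain the normal models $(\beta',r',a',\theta')$, with profile $(A',S',\varrho')$, that satisfy
$$
|\beta'-\beta|,\ |r'-r|,\ \Big|\frac{A'}A-1\Big|,\ \Big|\frac{S'}S-1\Big|\le\epsilon,\qquad|\varrho'-\varrho|\le\epsilon|\varrho|+\frac1{\epsilon\sqrt p}.
$$
To exclude dominant SNPs, we also require $p\sum_j(a_j')^4\le4(A')^2$ and $p\sum_j(\theta_j')^4\le4(S')^2$.

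**Theorem 3** (Exact Minimax Variance). *Suppose $L\to\infty$ or $\liminf\kappa_X\kappa_Y>1$, and put $\mathcal I=\mathcal I(S,L)$. Let $\ell\ge0$ be bounded, continuous, even, and nondecreasing on $[0,\infty)$. Define*
$$
\mathcal R_{p,\epsilon}(\check\beta)=\sup_{\mathcal H_p(\epsilon)}\mathbb E\,\ell\{\sqrt{\mathcal I}(\check\beta-\beta')\}.
$$
*Then, with $\zeta\sim\mathcal N(0,1)$,*
$$
\lim_{\epsilon\downarrow0}\liminf_p\inf_{\check\beta}\mathcal R_{p,\epsilon}(\check\beta)
=\lim_{\epsilon\downarrow0}\limsup_p\mathcal R_{p,\epsilon}(\widehat\beta)=\mathbb E\,\ell(\zeta).
$$

The average strengths $A/p$ and $S/p$ may vanish, stay bounded, or diverge.

**Remark 2.** The condition $\sigma^2\le k+\beta^2v$ in Theorem 1(c) cannot be relaxed. Under homogeneity with $S/p\to\infty$, we have $V_{\rm dIVW}\sim(k+\beta^2v)/S$, whereas $1/\mathcal I\ge\sigma^2/S$. If the condition fails, Theorem 3 shows that no estimator attains $V_{\rm dIVW}$ uniformly over small departures from homogeneity.

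## 4 Pleiotropy

Like Theorem 1 of THY, the results above assume valid instruments. Balanced pleiotropy of unknown size shifts the mean of $Q_j(\beta)$. With bounded average strength, no procedure can then improve on MR-Wald in the minimax sense.

**Proposition 2.** *In the normal model, add independent $\alpha_j\sim\mathcal N(0,\tau^2)$ to $Y_j$, with $\tau>0$ fixed, and let $\mathcal H_p(\epsilon)$ also allow $|\tau'-\tau|\le\epsilon$. If $S=O(p)$ and $L\to\infty$, the conclusion of Theorem 3 holds with $\mathcal I=L/(\sigma^2+\tau^2)$ and with $\widehat\beta_1$ in place of $\widehat\beta$.*

## 5 Numerical examples

We evaluate (3) at $\beta=0.5$, $k=1.45$, $r=0.9$ and $\kappa_X=10$, which approximate the homogeneous simulation design of THY. Then $\sigma^2=0.8$ and $\nu=3.52$.

**Table 1.** Asymptotic variance of MR-Wald divided by that of MR-Wald-Q, computed as $\sigma^2\mathcal I(S,L)/L$.

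| Treatment strength $A/(pv)$ | $\varrho=1$ | $\varrho=0.8$ | $\varrho=0.5$ |
|---|---|---|---|
| 10 | 1.02 | 1.35 | 3.17 |
| 1 | 1.53 | 2.29 | 5.66 |
| 0.25 | 3.58 | 5.53 | 13.99 |

The gain is small for a strong, perfectly aligned treatment GWAS, and grows quickly as either property fails. At $\varrho=0$, MR-Wald is inconsistent. Since $\kappa_X\kappa_Y\approx17$, MR-Wald-Q remains consistent there, with $1.44$ times the oracle variance.

## 6 Discussion

In the three-statistic design, the outcome cohort carries information about the magnitude of the causal effect. Above the threshold $\kappa_X\kappa_Y=1$ it also determines the sign. Combining this information with MR-Wald attains the minimax variance.

Our results do not cover the boundary $\kappa_X\kappa_Y\to1$ with $L$ bounded, or nonzero effects that shrink with $p$. At $\beta=0$ the estimator equals $\widehat\beta_1$ w.h.p., and we make no optimality claim. The lower bounds are worst-case over effect vectors with a given profile, so they leave room for gains from special structure or external estimates of the $r_j$. Finally, the improvement relies on accurate standard errors and, as Proposition 2 shows, on valid instruments.

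# Supporting materials

## S.1 Theoretical details

### S.1.1 Proof of Proposition 1

Both $\|Z\|^2$ and $\sum_j\sigma_j^2Z_j^2$ have means of order $A+p$ and variances $O(A+p)$. Each therefore equals its mean times $1+o_p(1)$. Also, $Z^\top\theta=a^\top\theta+O_p(\sqrt S)$. Without using (1), we obtain
$$
\sqrt\Lambda=\{1+o_p(1)\}\sqrt L+O_p(\sqrt{S/p}),\qquad L=\frac{(a^\top\theta)^2}{A+\sum_jv_j}.\tag{S1}
$$

Under (1), $|a^\top\theta|/\sqrt S\to\infty$, so $Z^\top\theta/a^\top\theta\xrightarrow{p}1$. Hence $\Lambda/L\xrightarrow{p}1$, where $L\asymp AS/(A+p)\to\infty$. Likewise,
$$
V_{11}=\frac{\sum_j\sigma_j^2Z_j^2}{(Z^\top\theta)^2}=\{1+o_p(1)\}V_{\rm W}.
$$
Finally,
$$
\max_jZ_j^2\le2\max_ja_j^2+2\Big(\sum_je_j^4\Big)^{1/2}=o_p(A+p),\qquad
\mathbb E\sum_jZ_j^2\theta_j^2\lesssim(1+\max_ja_j^2)S=o(AS).
$$
Dividing by $\|Z\|^2$ gives the two claims about $P_{jj}$. ∎

### S.1.2 Proof of Theorem 1 (a)

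It suffices to show that every subsequence has a further subsequence along which the conclusion holds. We may thus assume that the limits in B2 and B3 hold almost surely. By A3, we can condition on the treatment GWAS and treat $P$ as nonrandom. Dominated convergence removes the conditioning. We may further assume that $\Lambda$, $M$ and their ratio converge in $[0,\infty]$. The same reduction applies in part (b).

Put $N=\sqrt{S+p}$. If $\beta\ne0$, then $M\asymp S^2/N^2$. Condition B2(ii) implies $S\gtrsim p$, so $\Lambda+M\to\infty$ under either alternative of B2.

**Step 1: the strength estimates.** Since $\mathbb E\|P\xi\|^2=\operatorname{tr}P=O(1)$, we have $\widehat\Lambda^{1/2}=\Lambda^{1/2}+O_p(1)$. Chebyshev's inequality gives
$$
\widehat S_X=S+O_p(N),\qquad\widehat S_Y=\beta^2S+O_p\big(\sqrt{\beta^2S+p}\big),\qquad X^\top Y=\beta S+\sum_jr_j+O_p(N).
$$
If $M$ is bounded, then $\beta^2S=O(\sqrt p)$, and so $\widehat M\le\widehat S_Y^2/p=O_p(1)$. If $M\to\infty$, then $N=o(S)$, and $\widehat S_X/S$, $\widehat S_Y/(\beta^2S)$ and $\widehat M/M$ all tend to one in probability.

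**Step 2: the sign.** Suppose $M\to\infty$, and put $D=|\beta|S-K$. Step 1 gives
$$
(\widehat S_X\widehat S_Y)^{1/2}-K=D+O_p(N),\qquad\operatorname{sign}(\beta)X^\top Y\ge D-O_p(N).
$$
Under B2(i), $|\widehat\beta_1-\beta|\le\|PU\|/\|PX\|=o_p(1)$, so $\widehat\beta_1$ has the correct sign w.h.p. Along a further subsequence, one of two cases holds.

- If $D\ge p^{3/4}/2$, then $N\lesssim\sqrt{D+p}=o(D)$, so $X^\top Y$ has the correct sign w.h.p. Under B2(i), both sign rules are then correct. Under B2(ii), $D\gtrsim p$, and the rule based on $X^\top Y$ is used w.h.p.
- If $D<p^{3/4}/2$, then B2(ii) fails, so B2(i) holds. Also $N\lesssim\sqrt p$, so the rule based on $\widehat\beta_1$ is used w.h.p.

In both cases $\widehat s=\operatorname{sign}(\beta)$ w.h.p.

**Step 3: expansions.** We have $\widehat\beta_1-\beta=(\theta^\top PU+\xi^\top PU)/\widehat\Lambda$, and $|\xi^\top PU|\le\|P\xi\|\|PU\|=O_p(1)$. If $\Lambda\to\infty$, it follows that
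$$
\widehat\beta_1-\beta=\sum_j\psi_{1j}+o_p(\Lambda^{-1/2})=O_p(\Lambda^{-1/2}).\tag{S2}
$$
If $M\to\infty$, then $\widehat\beta_2^2-\beta^2=\sum_jQ_j(\beta)/\widehat S_X=O_p(N/S)$. By Step 2, $\widehat\beta_2+\beta=2\beta+o_p(1)$, and hence
$$
\widehat\beta_2-\beta=\sum_j\psi_{2j}+o_p(M^{-1/2})=O_p(M^{-1/2}).\tag{S3}
$$

If $M$ is bounded, then $\widehat w=1$ w.h.p. If $\Lambda$ is bounded, then $\widehat w=0$ w.h.p. Otherwise both estimators are consistent. This proves (a).

The pilot selects the larger of $\widehat\Lambda$ and $\widehat M$, so the same bounds give
$$
\widetilde\beta-\beta=O_p\{(\Lambda+M)^{-1/2}\}.\tag{S4}
$$
∎

### S.1.3 Proof of Theorem 1 (b)

**Step 1: variance bounds.** By (2), B1 and B3, $V_{11}\asymp1/\Lambda$ and $V_{22}\asymp1/M$ whenever the corresponding $\psi_{ij}$ are defined. If both are defined, then for $w\in[0,1]$,
$$
f_V(w)\gtrsim\Big\|\frac{wP\theta}{\Lambda}+\frac{(1-w)\theta}{S}\Big\|^2+\frac{(1-w)^2p}{S^2}
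\gtrsim\frac{w^2}\Lambda+\frac{(1-w)^2}M\ge\frac1{\Lambda+M}.\tag{S5}
$$
The second inequality uses $\theta^\top P\theta\ge0$.

**Step 2: the leading terms.** Call index $1$ *active* if $\Lambda\to\infty$, and index $2$ active if $M\to\infty$. For an active $i$, put $u_{ij}=\psi_{ij}/\sqrt{V_{ii}}$. With $m=2+\delta/2$,
$$
\mathbb E|u_{ij}|^m\lesssim\pi_{ij}^{m/2},\qquad\pi_{1j}=\frac{(P\theta)_j^2}{\Lambda}\le P_{jj},\qquad\pi_{2j}=\frac{1+\theta_j^2}{N^2}.
$$
Each set of weights sums to one and has maximum tending to zero. Thus $\sum_j\mathbb E|u_{ij}|^m\to0$, which is Lyapunov's condition for the joint central limit theorem. The von Bahr–Esseen inequality with exponent $m/2\in(1,2]$ also gives
$$
\sum_j\{u_{ij}u_{lj}-\mathbb E(u_{ij}u_{lj})\}\xrightarrow{p}0\quad\text{for active }i,l.
$$

**Step 3: covariance estimation.** Suppose index $1$ is active. The numerators of $\widehat\psi_{1j}$ and $\psi_{1j}$ differ by $(P\xi)_jU_j-(\widetilde\beta-\beta)(PX)_jX_j$. Since $(Px)_j^2\le P_{jj}\|Px\|^2$ for every $x$, the sum of the squared differences is at most
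$$
2\|P\xi\|^2\sum_jP_{jj}U_j^2+2(\widetilde\beta-\beta)^2\widehat\Lambda\sum_jP_{jj}X_j^2
=O_p\Big(1+\Lambda\,\frac{1+\sum_jP_{jj}\theta_j^2}{\Lambda+M}\Big)=o_p(\Lambda),
$$
by (S4) and B3.

If index $2$ is active, the corresponding sum is
$$
(\widetilde\beta^2-\beta^2)^2\sum_j(X_j^2-1)^2=O_p\Big(\frac{p+\sum_j\theta_j^4}{M}\Big)=o_p(N^2),
$$
because $\sum_j\theta_j^4=o(S^2)$ and $S^2/M\asymp N^2$.

In each case, the ratio of the estimated denominator to the true one tends to one. Therefore $\sum_j(\widehat\psi_{ij}-\psi_{ij})^2=o_p(V_{ii})$. Step 2 and the Cauchy–Schwarz inequality now give
$$
\widehat V_{il}-V_{il}=o_p(\sqrt{V_{ii}V_{ll}})\quad\text{for active }i,l.\tag{S6}
$$

**Step 4: the weight.** If $\beta=0$, then $\widehat w=1$ w.h.p., and the result follows from (S2), Step 2 and (S6). Now let $\beta\ne0$.

Suppose first that $\Lambda/M\to\infty$. Every covariance matrix with $V_{22}>V_{11}$ satisfies
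$$
1-w(V)\le\frac{V_{11}}{(\sqrt{V_{22}}-\sqrt{V_{11}})^2}.
$$
Hence $\{1-w(V)\}\sqrt{V_{22}}=o(\sqrt{V_{11}})$, and $V_*/V_{11}\to1$.

If $M$ is bounded, then $\widehat w=1$ w.h.p. Otherwise $\widehat w\in\{1,w(\widehat V)\}$ w.h.p., and the same inequality with (S6) gives $(1-\widehat w)\sqrt{V_{22}}=o_p(\sqrt{V_{11}})$. Either way, $\widehat\beta=\widehat\beta_1+o_p(\sqrt{V_{11}})$ and $\widehat V_*/V_{11}\xrightarrow{p}1$, which proves the claim. The case $M/\Lambda\to\infty$ is symmetric.

Finally, suppose $\Lambda\asymp M$. Then $\widehat w=w(\widehat V)$ w.h.p. Along a subsequence $V/V_{11}\to V^0$, and $\widehat V/V_{11}\xrightarrow{p}V^0$ by (S6). By (S5), $f_{V^0}>0$ on $[0,1]$. There are two possibilities.

- If $V^0_{11}+V^0_{22}>2(V^0_{12})_+$, then $w(\cdot)$ is continuous at $V^0$. Both $\widehat w$ and $w(V)$ converge to $w(V^0)$. The claim follows from (S2), (S3), Step 2 and Slutsky's theorem.
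- Otherwise, positive semidefiniteness forces every entry of $V^0$ to equal one. Then $\widehat\beta_1-\widehat\beta_2=o_p(\sqrt{V_{11}})$ and $f_{V^0}\equiv1$, so the claim holds for any weight in $[0,1]$. ∎

### S.1.4 Proof of Theorem 1 (c)

Replacing $V_{12}$ by its positive part cannot decrease $f_V$ on $[0,1]$, and leaves its endpoint values unchanged. Hence $V_*\le\min(V_{11},V_{22})$. Together with Step 1 of Section S.1.3, this gives $V_*\asymp(\Lambda+M)^{-1}$.

Proposition 1 gives the comparison with $V_{\rm W}$. If $a=\theta$ and $\sigma_j^2\le k+\beta^2v_j$, then $V_{\rm W}\le V_{\rm dIVW}$ term by term.

For normal errors, $\operatorname{Cov}(U_j,R_j)=0$ and $\operatorname{Var}R_j=2k^2+2\beta^4-4\beta^2r^2=4\beta^2\nu$. Thus $V_{11}=\sigma^2/\Lambda$, $V_{12}=\sigma^2/S>0$, and $V_{22}=\sigma^2/S+p\nu/S^2$. It follows that
$$
f_V(w)=\frac{\sigma^2}S+w^2\,\frac{\sigma^2(S-\Lambda)}{\Lambda S}+(1-w)^2\,\frac{p\nu}{S^2}.
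$$
The minimum over $[0,1]$ is
$$
\frac{\sigma^2\{\sigma^2(S-\Lambda)+p\nu\}}{\sigma^2S(S-\Lambda)+p\nu\Lambda}=\frac1{\mathcal I(S,\Lambda)}.
$$
At $\Lambda=0$ this equals $V_{22}$, as required. ∎

### S.1.5 Proof of Theorem 2

**Part (a).** Take any sequence of models in $\mathcal G_p$, and pass to a subsequence along which $S/p$ converges in $[0,\infty]$. If $S/p\to\infty$ or $\liminf\kappa_X\kappa_Y>1$, then B2(ii) holds. Otherwise $S/p$ is bounded and $L\to\infty$, so (S1) gives B2(i). Theorem 1(a) applies.

**Part (b).** Fix $(a,\theta)$ with the given profile. For $s=\pm1$, take
$$
\beta=sb,\qquad r=-sbS/p,\qquad u=(1,sb)^\top.
$$
Since $r^2/k=\kappa_X\kappa_Y$, the eigenvalues of $\Sigma_r$ are eventually bounded away from zero and infinity. Also $S=O(p)$.

Let $O$ be a uniformly distributed $p\times p$ orthogonal matrix. Let $\Pi_s$ be the law of the data when $(a,\theta)$ is replaced by $(Oa,O\theta)$. This is a mixture of models in $\mathcal G_p$.

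The errors are rotation invariant, so $\Pi_s$ is the law of $O\mathbf D$, where $\mathbf D=(Z,X,Y)$ is generated at $(a,\theta)$. The conditional law of $O\mathbf D$ given $\mathbf D$ depends only on $\mathbf D^\top\mathbf D$. This matrix is a function of $Z$ and
$$
T_1=(X,Y)^\top Z/\|Z\|,\qquad T_2=(X,Y)^\top(I-P)(X,Y).
$$
The total variation distance between $\Pi_1$ and $\Pi_{-1}$ is therefore at most that between the two laws of $(Z,T_1,T_2)$.

The law of $Z$ does not depend on $s$. Put $t=Z^\top\theta/\|Z\|$. By (S1), there is a constant $t_0$ such that $\mathbb P(|t|\le t_0)\ge1/2$ for all large $p$. Condition on any such $Z$. Then $T_1\sim\mathcal N(tu,\Sigma_r)$ is independent of $T_2$, and
$$
T_2\overset d=gg^\top+W,\qquad g\sim\mathcal N(\sqrt{S-t^2}\,u,\Sigma_r),\qquad W\sim\text{Wishart}_2(p-2,\Sigma_r),
$$
with $g$ and $W$ independent.

Our choice of $r$ makes $T_0=Suu^\top+p\Sigma_r=\operatorname{diag}(S+p,\,b^2S+pk)$ the same for both signs. Write
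$$
\frac{T_2-T_0}{\sqrt p}\overset d=\frac{gg^\top-Suu^\top-2\Sigma_r}{\sqrt p}+\frac{W-(p-2)\Sigma_r}{\sqrt p}.
$$
The first term is tight, uniformly in $|t|\le t_0$, because $S=O(p)$.

For the second term, a standardized $\text{Wishart}_2(n,I)$ matrix converges in total variation to a nondegenerate normal law on the symmetric matrices. This follows from Stirling's formula and Scheffé's lemma. Conjugating by $\Sigma_r^{1/2}$ shows that the second term is within $o(1)$ in total variation of a centered normal law on $\mathbb R^3$. The covariance eigenvalues of that law are bounded away from zero and infinity.

Consequently, for both signs, the conditional law of $\{T_1,(T_2-T_0)/\sqrt p\}$ is within $o(1)$ of a law with density at least $c$ on the unit ball of $\mathbb R^5$. Averaging over $Z$, the total variation distance between $\Pi_1$ and $\Pi_{-1}$ is eventually at most $1-c'$ for some $c'>0$. Every estimator then satisfies
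$$
\Pi_1(\check\beta\le0)+\Pi_{-1}(\check\beta>0)\ge c'.
$$
Each of these events entails an error of at least $b$. ∎

### S.1.6 Proof of Theorem 3

With $n=p\nu/\sigma^2$, we have $\sigma^2\mathcal I(S,L)=S-n(S-L)/(S-L+n)$. Thus $\mathcal I(S,\cdot)$ is nondecreasing, with slope at most $1/\sigma^2$. Together with (3), this gives
$$
\mathcal I\asymp L+\frac{S^2}{S+p}\to\infty,\qquad S/p=o(\mathcal I).\tag{S7}
$$
Fix a sufficiently small $\epsilon>0$.

**Step 1: the upper bound.** Take any sequence of models in $\mathcal H_p(\epsilon)$. Condition B1 and the eigenvalue condition in B3 hold. By (S1) and the definition of the class,
$$
\sqrt\Lambda=\{1+O(\epsilon)+o_p(1)\}\sqrt L+O_p(\sqrt{S/p}).\tag{S8}
$$
As in Theorem 2(a), B2 then holds along subsequences.

The fourth-power constraints give $\sum_jP_{jj}^2=\sum_jZ_j^4/\|Z\|^4=O_p(1/p)$ and $\max_j(\theta_j')^2/S'\le2/\sqrt p$. By Cauchy–Schwarz, $\sum_jP_{jj}(\theta_j')^2=O_p(S/p)=o_p(\Lambda+M)$. Hence B3 holds and Theorem 1 applies.

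Put $\lambda=S'/S$. By (S7) and (S8), $|\Lambda-\lambda L|\le\{O(\epsilon)+o_p(1)\}\mathcal I$. The ratio $\mathcal I(\lambda S,\lambda L)/\mathcal I$ lies between $\lambda$ and $\lambda^2$. Replacing $(\beta,r)$ by $(\beta',r')$ changes (3) by a factor $1+O(\epsilon)$. The slope bound now gives $\mathcal IV_*=1+O(\epsilon)+o_p(1)$. By Theorem 1(b),
$$
\limsup_{\epsilon\downarrow0}\limsup_p\mathcal R_{p,\epsilon}(\widehat\beta)\le\mathbb E\,\ell(\zeta).
$$

**Step 2: a least favorable path.** Put
$$
\varrho_0=(1-\epsilon/2)\varrho,\qquad\mu=\varrho_0\Big\{\frac{AS}{p(A+pv)}\Big\}^{1/2},\qquad\Delta=\frac Sp-\mu^2>0,\qquad q=r-\beta,
$$
$$
\Psi=\begin{pmatrix}1+\Delta&q\\q&\sigma^2\end{pmatrix},\qquad
J=\begin{pmatrix}0&\beta\\\beta&1\end{pmatrix},\qquad
\dot\Psi=\frac{\Delta\,\Psi J\Psi}{\beta(\sigma^2\Delta+\nu)}.
$$
Direct multiplication gives $\operatorname{tr}\{(J\Psi)^2\}=2\beta^2(\sigma^2\Delta+\nu)$. Hence $2\beta\dot\Psi_{12}+\dot\Psi_{22}=\operatorname{tr}(J\dot\Psi)=2\beta\Delta$, so there are numbers $\dot\Delta$ and $\dot r$ with
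$$
\dot\Psi=\begin{pmatrix}\dot\Delta&\dot r+\Delta\\\dot r+\Delta&-2\beta\dot r\end{pmatrix}.
$$
The diagonal entries of $\Psi J\Psi$ are $2\beta q(1+\Delta)+q^2$ and $2\beta q\sigma^2+\sigma^4$. Therefore $\dot\Delta=O(\Delta)$ and $\dot r=O(1)$.

For $t\to0$, set
$$
\beta_t=\beta+t,\qquad r_t=r+t\dot r,\qquad\mu_t=\mu(1+tq/\sigma^2),\qquad\Delta_t=\Delta+t\dot\Delta.
$$
Draw the pairs $(a_j',\theta_j')$ independently from the centered normal law with variances $A/p$ and $\mu_t^2+\Delta_t$, and covariance $\mu_t\sqrt{A/p+v}$. Its correlation is $\varrho_0\{1+o(1)\}$, so this law exists for large $p$. Generate the data with $(\beta',r')=(\beta_t,r_t)$.

Under this prior, $A'/A$ and $S'/S$ tend to one in probability, and both empirical kurtoses tend to three. Also $\varrho'=\varrho_0\{1+o(1)\}+O_p(p^{-1/2})$, where the last term is uniform in the correlation. The drawn model therefore lies outside $\mathcal H_p(\epsilon)$ with probability at most $\omega(\epsilon)+o(1)$. Here $\omega(\epsilon)\to0$ as $\epsilon\downarrow0$, and $\omega$ does not depend on the sequence $t$.

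**Step 3: local asymptotic normality.** After integrating out the prior, the observations are i.i.d. The variable $\bar Z_j=Z_j/\sqrt{A/p+v}$ is standard normal. Given $\bar Z_j$, the vector $(X_j,Y_j-\beta X_j)^\top$ is normal with mean $\mu_t\bar Z_j(1,t)^\top$ and covariance
$$
\begin{pmatrix}1&q+t\dot r\\q+t\dot r&\sigma^2-2\beta t\dot r\end{pmatrix}
+\Delta_t\begin{pmatrix}1&t\\t&t^2\end{pmatrix}=\Psi+t\dot\Psi+O(t^2\Delta).
$$
The mean equals $\bar Z_j\{(\mu,0)^\top+t\dot m+O(t^2|\mu|)\}$, where $\dot m=\mu\Psi(0,1)^\top/\sigma^2$. The total Fisher information at $t=0$ is
$$
\mathcal I_0=p\Big[\dot m^\top\Psi^{-1}\dot m+\tfrac12\operatorname{tr}\{(\Psi^{-1}\dot\Psi)^2\}\Big]
=p\Big(\frac{\mu^2}{\sigma^2}+\frac{\Delta^2}{\sigma^2\Delta+\nu}\Big)=\mathcal I\{S,(1-\epsilon/2)^2L\}.
$$
Thus $\mathcal I_0\le\mathcal I$, and $\mathcal I_0\to\infty$ by (S7).

Fix $h\in\mathbb R$, take $t=h/\sqrt{\mathcal I_0}$, and call the resulting data law $\Pi_h$. Since $\mathcal I_0\gtrsim p\{\mu^2+\min(\Delta,\Delta^2)\}$ and $t\to0$, both $t^2|\mu|$ and $t^2\Delta$ are $o(p^{-1/2})$. The smallest eigenvalue of $\Psi$ is bounded away from zero. Hence $\varepsilon_j=\Psi^{-1/2}(X_j-\mu\bar Z_j,\,Y_j-\beta X_j)^\top$ has conditional law
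$$
\mathcal N\Big(\frac{\bar Z_j\{hd+o(1)\}}{\sqrt p},\ I+\frac{hH+o(1)}{\sqrt p}\Big),
$$
where $d=\sqrt{p/\mathcal I_0}\,\Psi^{-1/2}\dot m$ and $H=\sqrt{p/\mathcal I_0}\,\Psi^{-1/2}\dot\Psi\Psi^{-1/2}$. These satisfy $\|d\|^2+\frac12\operatorname{tr}H^2=1$.

Expanding the normal log density gives, under $\Pi_0$,
$$
\log\frac{d\Pi_h}{d\Pi_0}=h\zeta_p-\frac{h^2}2+o_p(1),\qquad
\zeta_p=\frac1{\sqrt p}\sum_j\Big\{\bar Z_jd^\top\varepsilon_j+\frac{\varepsilon_j^\top H\varepsilon_j-\operatorname{tr}H}2\Big\}.
$$
Lyapunov's theorem gives $\zeta_p\xrightarrow{d}\mathcal N(0,1)$.

**Step 4: the lower bound.** We use the local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5). Under the expansion in Step 3, it states that any statistics $T_p$ satisfy
$$
\sup_{F\subset\mathbb R\text{ finite}}\liminf_p\max_{h\in F}\mathbb E_{\Pi_h}\ell(T_p-h)\ge\mathbb E\,\ell(\zeta).
$$
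Take $T_p=\sqrt{\mathcal I_0}(\check\beta-\beta)$. By Step 2 and $\mathcal I_0\le\mathcal I$, for each fixed $h$,
$$
\mathcal R_{p,\epsilon}(\check\beta)\ge\mathbb E_{\Pi_h}\ell(T_p-h)-\{\omega(\epsilon)+o(1)\}\sup\ell.
$$
This holds for every sequence of estimators, so
$$
\liminf_p\inf_{\check\beta}\mathcal R_{p,\epsilon}(\check\beta)\ge\mathbb E\,\ell(\zeta)-\omega(\epsilon)\sup\ell.
$$
Let $\epsilon\downarrow0$ and combine with Step 1. ∎

## S.2 Additional results for pleiotropy

### S.2.1 Proof of Proposition 2

In any model of the class,
$$
\widehat\beta_1-\beta'=\frac{Z^\top(Y-\beta'X)/\|Z\|}{Z^\top X/\|Z\|}.
$$
The numerator is centered normal with variance $\{1+O(\epsilon)\}(\sigma^2+\tau^2)$. By (S8) and $S=O(p)$, the absolute value of the denominator is $\{1+O(\epsilon)+o_p(1)\}\sqrt L$. This gives the upper bound.

For the lower bound, use the prior of Section S.1.6 with $\beta_t=\beta+t$ and
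$$
\Delta_t=\Delta,\qquad r_t=r-t\Delta,\qquad\tau_t^2=\tau^2-(\beta_t^2-\beta^2)\Delta,\qquad
\mu_t=\mu\Big(1+\frac{tq}{\sigma^2+\tau^2}\Big).
$$
Since $\Delta=O(1)$, this path is admissible as $t\to0$.

The conditional covariance of $(X_j,Y_j)$ given $\bar Z_j$ has entries $1+\Delta$, $r_t+\beta_t\Delta$ and $k+\tau_t^2+\beta_t^2\Delta$. None of these depends on $t$. Steps 3 and 4 of Section S.1.6 therefore apply with $\dot\Psi=0$ and with $\sigma^2+\tau^2$ in place of $\sigma^2$. The information is $\mathcal I_0=(1-\epsilon/2)^2L/(\sigma^2+\tau^2)$, which diverges and is at most $\mathcal I$. This gives the lower bound. ∎
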